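# Hiding Groups of Features in Approximate Private Inference: Block Schemes Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In information-theoretic private inference, a server with weights $\mathbf w\in\{\pm1\}^n$ publishes a query, and a user replies with the projection of its data on a low-dimensional subspace. The approximate scheme of Deng and Raviv splits the features into $t$ blocks and reveals a signed sum of each. It therefore exposes some groups of $s$ features $s$ times as much as a random subspace of the same dimension would.

We ask whether this can be avoided, and show that it cannot. Fix $s$ and let $t,h=o(n)$. Every scheme with error at most $2\sqrt h$ that protects groups of $s$ features as well as theirs leaves at most $(1+o(1))(t+h\log(n/h))$ bits of uncertainty about $\mathbf w$. Their scheme attains this bound.

The reason is structural. For every $\eta>0$, the sign vectors in any $\ell$-dimensional real subspace can be covered by $2^{\eta\ell}$ block repetition codes with $O_\eta(\ell)$ blocks each. A robust form of this statement holds for sign vectors near a subspace.

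**Index Terms:** Information-theoretic privacy, private computation, subspaces and the hypercube.

## I. Introduction

A provider that sells access to a trained model wants to keep its weights secret, and its customers want the same for their data. Raviv, Bitar and Yaakobi [13] studied the basic step of this exchange, the inner product of weights $\mathbf w\in\{\pm1\}^n$ with data $\mathbf x\in\mathbb R^n$. The server publishes a query that specifies a subspace, and the user discloses the projection of $\mathbf x$ on it. If the subspace has dimension $\ell$ and the product is computed exactly, at most $\ell$ bits of $\mathbf w$ remain hidden. Deng and Raviv [4] showed that more can be hidden when a small error is tolerated. Other alphabets and multiple signals are treated in [3].

These works measure the user's loss by dimension alone, yet subspaces of equal dimension can treat the features very differently. The measurement vectors in [4] come from a Hadamard matrix, and each of them involves all features. Their span, however, has a basis with disjoint supports. Features in one block are revealed along a common direction, so their leakage adds up. A random subspace has no such effect. Is there a scheme whose subspaces are spread like random ones, and which protects the server equally well?

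We show that there is none. Once small groups of features must be protected, the scheme of [4] is asymptotically optimal, including the leading constant. The competing scheme may use any publication cost, any number of measurements and any decoder.

The proof describes the subspaces that contain, or pass near, exponentially many sign vectors. An $\ell$-dimensional subspace contains at most $2^\ell$ of them [12], and the counts within a factor of about two of this maximum were studied in [7], [11]. The inequality of Kupavskii and Weltge [9] implies that a family of $2^{\ell-\Delta}$ such vectors has $O(\ell2^\Delta)$ distinct coordinate functions. This is linear in $\ell$ only for bounded $\Delta$. We obtain a linear bound for every family, after splitting it into $2^{\eta\ell}$ parts. The statement resembles the container theorems [1], [15], and to our knowledge it is new. Its proof starts from Eldan's measure decomposition [6], in the form given by El Alaoui and Montanari [5].

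Section II formulates the problem and collects the tools we need. Section III gives the structure theorems, and Section IV derives the lower bound on leakage.

## II. Preliminaries

### A. Problem statement and previous work

The weights $W$ are uniform on $\{\pm1\}^n$, and the query $Q$ is a possibly randomized function of $W$. A query $\mathbf q$ determines measurement vectors that span a subspace $R_{\mathbf q}\subseteq\mathbb R^n$. The user's answer is equivalent to $P\mathbf x$, where $P$ is the orthogonal projection on $R_{\mathbf q}$. We compare schemes by three quantities.

- **Leakage** is $I(W;Q)=n-H(W|Q)$.
- **Error** is the largest difference between the server's output and $\langle\mathbf w,\mathbf x\rangle$ when $\|\mathbf x\|_2\le1$.
- **Exposure** of order $s$ is $\max_{\mathbf q}\kappa_s(R_{\mathbf q})$, where
$$\kappa_s(R)=\max\{\|P\mathbf y\|_2^2:\ \|\mathbf y\|_2=1,\ |\operatorname{supp}\mathbf y|\le s\}.$$

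Error at most $\epsilon$ forces the Euclidean distance $d_2(W,R_Q)$ to be at most $\epsilon$, whatever the decoder. Indeed, the two unit vectors parallel to $\mathbf w-P\mathbf w$ give the same answer, while their signals differ by $2d_2(\mathbf w,R_{\mathbf q})$.

Exposure is the quantity we add to the model. For independent standardized features, it is the largest fraction of the variance of a linear combination of $s$ features that the answer explains linearly. For Gaussian features, it is the largest squared maximal correlation between the answer and $s$ features. Maximal correlation was used as a secrecy measure in [10], and the protection of all small sets of features was studied in another setting in [14].

The *partition code* of a partition of $[n]$ consists of the sign vectors that are constant on every block. The scheme of [4] uses a partition code $V$ with $t$ equal blocks, where $t$ is the order of a Hadamard matrix. Let $\Gamma$ be the set of sign vectors with at most $h$ negative entries, fewer than $n/(2t)$ of them in each block. The server picks $\mathbf g\in\Gamma$ uniformly and publishes the coset of $V$ that contains $\mathbf w\oplus\mathbf g$, where $\oplus$ is the entrywise product. The subspace $R_{\mathbf q}$ is the real span of this coset. We call this the *block scheme*.

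**Theorem 1** ([4, Thms. 2 and 3]). *The block scheme has error at most $2\sqrt{h(1-h/n)}$, and $H(W|Q)=t+\log|\Gamma|$.*

For $t,h\le n/5$, a short count in Appendix A gives
$$H(W|Q)\ge t+h\log\frac n{2h}.\tag{1}$$
Logarithms are to base two, and terms such as $h\log(n/h)$ are zero when $h=0$.

For $s\le n/t$, the exposure of the block scheme is exactly $st/n$, attained by $s$ features from one block. A random $t$-dimensional subspace has exposure only $(1+o(1))t/n$ with high probability when $s\log n=o(t)$ [2].

The known converses depend only on $\ell$. They give $H(W|Q)\le\ell$ for exact computation [13], and $H(W|Q)=O(\ell\log n+\epsilon^2\log^2n)$ for error $\epsilon$ [4]. Exposure $st/n$ allows $\ell=\operatorname{tr}P$ to be about $st$. Thus a factor of $s$ is left open even for exact computation.

### B. Mathematical background

We write $d_H$ for Hamming distance, $H_b$ for binary entropy and $\mathbf e_i$ for the standard basis vectors. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the absolute values of the entries. We use Odlyzko's bound [12] in the following form: an $r$-dimensional space of real functions contains at most $2^r$ functions with values in $\{\pm1\}$.

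Let $Z$ be a finitely supported random vector in a Euclidean space, and let $N$ be an independent standard Gaussian vector in that space. Put $U_\tau=\tau Z+\sqrt\tau N$ and $\Sigma_\tau=\operatorname{Cov}(Z|U_\tau)$. Then
$$\frac{d}{d\tau}I(Z;U_\tau)=\frac{\log e}2\,\mathbb E\operatorname{tr}\Sigma_\tau,\tag{2}$$
$$\frac d{d\tau}\mathbb E\Sigma_\tau=-\mathbb E[\Sigma_\tau^2],\qquad \mathbb E\Sigma_\tau\preceq\tau^{-1}\mathrm{Id}.\tag{3}$$
See [8] for (2), and [5, Secs. 2.1 and 2.3] for (3).

When $Z$ is a single uniform sign, the minimum mean square error is $\phi(\tau)=\mathbb E(1-\tanh(\tau+\sqrt\tau N))^2$. In this case (2) gives
$$\frac{\log e}2\int_0^\infty\phi(\tau)\,d\tau=1.\tag{4}$$

## III. Finding Blocks in an Arbitrary Subspace

We show that a random sign vector near an $\ell$-dimensional subspace is close to a partition code with $O(\ell)$ blocks, once a small fraction of $\ell$ bits about it is disclosed. Throughout this section $W$ has an *arbitrary* distribution on $\{\pm1\}^n$. In Section IV it will be the distribution of the weights given the query.

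### A. Overview

We disclose a weak Gaussian observation of $PW$. This costs little information and bounds the conditional covariance [5], [6].

A small shift of the observation reweights the posterior by roughly $e^{\pm\delta w_i}$, and such a shift cannot make a rare event likely. Because $w_i$ takes only two values, the reweighting changes the covariance matrix $(c_{jj'})$, on average, by a multiple of the rank-one matrix $(c_{ij}c_{ij'})$. Hence every linear relation that nearly holds for the first matrix nearly holds for the second (Lemma 1).

We use this twice. Relations among the variances show that some coordinate is correlated with about $n/\ell$ others (Lemma 2). Relations among the covariances with that coordinate then show that many of those others are nearly equal (Lemma 3).

### B. Technical lemmas

Fix a subspace $R$ of dimension $\ell\ge1$ with projection $P$, and fix $\delta\in(0,1/2]$. We write $x\lesssim y$ if $x\le\delta^{-C}y$ for an absolute constant $C$. Set
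$$\lambda=\ell/n,\qquad \mathbf a_i=P\mathbf e_i/\sqrt\lambda,\qquad Z=\sqrt\lambda\,PW,$$
$$\xi=PW-W,\qquad D=\mathbb E\|\xi\|_2^2/n,$$
and assume $D\le\delta$. Then $\|Z\|_2^2\le\ell$ and $\sum_i\|\mathbf a_i\|_2^2=n$. Moreover,
$$\langle\mathbf a_i,Z\rangle=W_i+\xi_i,\qquad \sum_i\langle\mathbf a_i,\mathbf y\rangle^2=\|\mathbf y\|_2^2/\lambda\quad(\mathbf y\in R).\tag{5}$$
Let $G$ be the set of indices with $\|\mathbf a_i\|_2^2\le1/\delta$ and $\mathbb E\xi_i^2\le D/\delta$. By Markov's inequality, at most $2\delta n$ indices lie outside $G$.

Pass $Z$ through the Gaussian channel of Section II-B in the space $R$. Let $T$ be independent and uniform on $[\delta,2\delta]$, and put $Y=(T,U_T)$ and $\Sigma=\operatorname{Cov}(Z|Y)$. Integrating (2) and (3) gives
$$I(W;Y)\le2\delta\ell,\qquad \mathbb E[\Sigma^2]\preceq\delta^{-2}\mathrm{Id},\qquad \mathbb E\|\Sigma\|_F^2\le\ell/\delta^2.\tag{6}$$

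Define $c_{ij}=\operatorname{Cov}(W_i,W_j|Y)$ and $\hat c_{ij}=\langle\mathbf a_i,\Sigma\mathbf a_j\rangle$. By (5), the latter is the conditional covariance of $W_i+\xi_i$ and $W_j+\xi_j$. Cauchy–Schwarz therefore gives
$$\mathbb E|c_{ij}-\hat c_{ij}|\le3\sqrt{D/\delta}\qquad(i,j\in G).\tag{7}$$

**Lemma 1.** *For every $i\in G$ and every fixed $A\in\mathbb R^{G\times G}$,*
$$\mathbb E\Big|\sum_{j,j'}A_{jj'}c_{ij}c_{ij'}\Big|\lesssim\Big(\mathbb E\Big[\Big(\sum_{j,j'}A_{jj'}\hat c_{jj'}\Big)^2\Big]\Big)^{1/2}+\|A\|_1D^{1/4}.$$

*Proof.* For a distribution $\nu$ on $\{\pm1\}^n$, let $f(\nu)=\sum A_{jj'}\operatorname{Cov}_\nu(W_j,W_{j'})$. Then
$$|f(\nu)|\le\|A\|_1,\qquad |f(\nu)-f(\nu')|\le3\|A\|_1\|\nu-\nu'\|_1.$$

Now let $\nu$ be the posterior of $W$ given $Y$, and let $\nu_\pm\propto e^{\pm\delta w_i}\nu$. Put $\theta=\tanh\delta$ and $m=\mathbb E_\nu W_i$. Since $w_i\in\{\pm1\}$,
$$\nu_\pm=\frac{1\pm\theta w_i}{1\pm\theta m}\,\nu.$$
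Thus $\nu=p_+\nu_++p_-\nu_-$ with $p_\pm=(1\pm\theta m)/2$. Passing from $\nu$ to $\nu_\pm$ changes the mean of $W_j$ by $\pm\theta c_{ij}/(1\pm\theta m)$. The law of total covariance yields
$$f(\nu)-p_+f(\nu_+)-p_-f(\nu_-)=\frac{\theta^2}{1-\theta^2m^2}\sum_{j,j'}A_{jj'}c_{ij}c_{ij'}.\tag{8}$$

We compare $\nu_\pm$ with actual posteriors. Write $\mathbf z=\sqrt\lambda P\mathbf w$. The posterior at $Y=(\tau,\mathbf y)$ is
$$\mu_{\tau,\mathbf y}(\mathbf w)\propto\Pr(W=\mathbf w)\exp\big(\langle\mathbf y,\mathbf z\rangle-\tau\|\mathbf z\|_2^2/2\big).$$
Let $\nu'_\pm=\mu_{T,\,U_T\pm\delta\mathbf a_i}$. Given $W$ and $T$, the vector $U_T$ is Gaussian with covariance $T\,\mathrm{Id}$. The likelihood ratio of the shift therefore has second moment $\exp(\delta^2\|\mathbf a_i\|_2^2/T)\le e$. By Cauchy–Schwarz, every bounded measurable $g$ satisfies
$$\mathbb E|g(\nu'_\pm)|\le\big(e\,\mathbb E[g(\nu)^2]\big)^{1/2}.\tag{9}$$

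By (5) we have $\nu'_\pm\propto e^{\pm\delta\xi_i}\nu_\pm$, and we also have $\nu_\pm\le e\nu$. Pinsker's inequality, with divergences in nats, gives
$$\begin{aligned}\|\nu'_\pm-\nu_\pm\|_1^2&\le \mathrm{KL}(\nu'_\pm\|\nu_\pm)+\mathrm{KL}(\nu_\pm\|\nu'_\pm)\\&=\pm\delta\big(\mathbb E_{\nu'_\pm}\xi_i-\mathbb E_{\nu_\pm}\xi_i\big)\\&\le\mathbb E_{\nu'_\pm}|\xi_i|+e\,\mathbb E_\nu|\xi_i|.\end{aligned}$$
Take expectations and apply (9) to $g(\nu)=\mathbb E_\nu|\xi_i|$. This shows that $\mathbb E\|\nu'_\pm-\nu_\pm\|_1\lesssim D^{1/4}$. Applying (9) to $f$, we then obtain
$$\mathbb E|f(\nu_\pm)|\lesssim\big(\mathbb E[f(\nu)^2]\big)^{1/2}+\|A\|_1D^{1/4}.$$

Finally, (7) and the inequality $x^2\le y^2+2|x||x-y|$ give
$$\mathbb E[f(\nu)^2]\le\mathbb E\Big[\Big(\sum A_{jj'}\hat c_{jj'}\Big)^2\Big]+6\|A\|_1^2\sqrt{D/\delta}.$$
Since $\theta\ge\delta/2$, the lemma follows from (8). ∎

Call a family of events $(B_i)_{i\in G}$ *active* if each $B_i$ is determined by $Y$, if $c_{ii}\ge\delta$ on $B_i$, and if $\sum_{i\in G}\Pr(B_i)\ge\delta n$.

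**Lemma 2.** *Let $(B_i)$ be active, and let $D\le\exp(-\delta^{-C})$ for a sufficiently large absolute constant $C$. Then there are $j\in G$ and $J_0\subseteq G$ such that $|J_0|\gtrsim n/\ell$ and $\mathbb E[1_{B_i}c_{ij}^2]\gtrsim1$ for every $i\in J_0$.*

*Proof.* All indices range over $G$. Let $\Phi$ map an operator $S$ on $R$ to the vector $(\langle\mathbf a_i,S\mathbf a_i\rangle)_i$, where operators carry the Frobenius inner product. Put $M=\delta\lambda\Phi\Phi^*$, so that
$$M_{ij}=\delta\lambda\langle\mathbf a_i,\mathbf a_j\rangle^2.$$
This matrix is positive semidefinite and has entries in $[0,\lambda/\delta]$. By (5), its row sums are at most $1$. Hence its eigenvalues lie in $[0,1]$, and $\|M\|_F^2\le\ell/\delta$.

For an integer $k\ge1$, let $K=(\mathrm{Id}-M)^k$ and $F=\mathrm{Id}-K$. Each row of $K$ has absolute sum at most $2^k$. On $[0,1]$ we have $0\le1-(1-x)^k\le kx$ and $x(1-x)^{2k}\le1/k$. Therefore
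$$\|F\|_F^2\le k^2\ell/\delta,\qquad \|K\Phi\|_{\mathrm{op}}^2\le1/(k\delta\lambda).$$
The second bound and (6) give
$$\sum_i\mathbb E\Big[\Big(\sum_jK_{ij}\hat c_{jj}\Big)^2\Big]=\mathbb E\|K\Phi\Sigma\|_2^2\le\frac n{k\delta^3}.$$

Apply Lemma 1 at each $i$, with the diagonal matrix $A_{jj}=K_{ij}$. Summing over $i$ and using Cauchy–Schwarz,
$$\sum_i\mathbb E\Big|\sum_jK_{ij}c_{ij}^2\Big|\lesssim n\big(k^{-1/2}+2^kD^{1/4}\big).$$
Choose first $k\lesssim1$ and then $C$ so that the left side is at most $\delta^3n/4$. Activity gives $\sum_i\mathbb E[1_{B_i}c_{ii}^2]\ge\delta^3n$, and consequently
$$\sum_{i,j}F_{ij}\,\mathbb E[1_{B_i}c_{ij}^2]\ge3\delta^3n/4.$$

Let $b_{ij}=\mathbb E[1_{B_i}\min(1,\hat c_{ij}^2)]$. By (7), it differs from $\mathbb E[1_{B_i}c_{ij}^2]$ by at most $6\sqrt{D/\delta}$. Since $\|F\|_1\le2^{k+1}n$, we have $\sum F_{ij}b_{ij}\ge\delta^3n/2$ when $C$ is large. Cauchy–Schwarz now gives the first bound below, and (5) and (6) give the second:
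$$\sum_{i,j}b_{ij}^2\ge\frac{\delta^7n^2}{4k^2\ell},\qquad \sum_{i,j}b_{ij}\le\frac{\mathbb E\|\Sigma\|_F^2}{\lambda^2}\le\frac{n^2}{\delta^2\ell}.$$

Entries smaller than $\beta=\delta^9/(8k^2)$ contribute at most half of the first lower bound. As $b_{ij}\le1$, at least $\delta^7n^2/(8k^2\ell)$ entries are at least $\beta$. Let $j$ be a column with the most such entries, and let $J_0$ be the set of their rows. For large $C$, every $i\in J_0$ satisfies $\mathbb E[1_{B_i}c_{ij}^2]\ge\beta/2$. ∎

The next lemma turns correlation into near-equality. The probability bound in it does not depend on the accuracy $\alpha$, which will matter in Appendix B.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $(B_i)$ be active, let $0<\alpha\le\delta$, and put $\Lambda=\exp(\alpha^{-C_0})$. If $D\le1/\Lambda$, then there are a set $J\subseteq G$, an index $i\in J$, and an event $\mathcal E\subseteq B_i$ determined by $Y$, such that*
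$$|J|\ge\frac n{\Lambda\ell},\qquad \Pr(\mathcal E)\ge\delta^{C_0},\qquad \Pr(W_i\ne W_{i'}\mid\mathcal E)\le\alpha\quad(i'\in J).$$

*Proof.* Let $\rho=\alpha\delta^{C_1}$, where the absolute constant $C_1$ is fixed below and $C_0$ is large in terms of $C_1$. In particular $D\le\rho^4$, and Lemma 2 provides $j$ and $J_0$.

By (6), the quadratic form $\|\mathbf y\|_*^2=\mathbb E[\langle\Sigma\mathbf a_j,\mathbf y\rangle^2]$ has trace $\mathbb E\|\Sigma\mathbf a_j\|_2^2\le\delta^{-3}$. Consequently, the Euclidean ball of radius $\delta^{-1/2}$ splits into $\exp(\rho^{-O(1)})$ cells of $\|\cdot\|_*$-diameter at most $\rho$ (see Appendix A). Thus there is a set $J\subseteq J_0$ of size at least $n/(\Lambda\ell)$ whose vectors $\mathbf a_i$ lie in one cell.

For $i,i'\in J$ this means that $\mathbb E[(\hat c_{ji}-\hat c_{ji'})^2]\le\rho^2$. Apply Lemma 1 with $A=\mathbf e_j(\mathbf e_i-\mathbf e_{i'})^\intercal$, once at $i$ and once at $i'$:
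$$\mathbb E|c_{ij}(c_{ii}-c_{ii'})|\lesssim\rho,\qquad \mathbb E|c_{i'j}(c_{i'i'}-c_{ii'})|\lesssim\rho.$$
By (7) we also have $\mathbb E|c_{ij}-c_{i'j}|\lesssim\rho$. So $c_{i'j}$ may be replaced by $c_{ij}$ in the second bound. Adding the two bounds gives
$$\mathbb E\big[|c_{ij}|\operatorname{Var}(W_i-W_{i'}|Y)\big]\lesssim\rho.\tag{10}$$

Fix any $i\in J$, and put $\beta'=\mathbb E[1_{B_i}c_{ij}^2]\gtrsim1$. The event $\mathcal E=B_i\cap\{c_{ij}^2\ge\beta'/2\}$ has probability at least $\beta'/2$. Any two random signs $S,S'$ satisfy (see Appendix A)
$$\operatorname{Var}(S)\Pr(S\ne S')\le2\operatorname{Var}(S-S').\tag{11}$$
On $\mathcal E$ we therefore have
$$\Pr(W_i\ne W_{i'}|Y)\lesssim|c_{ij}|\operatorname{Var}(W_i-W_{i'}|Y).$$
Together with (10), this gives $\Pr(W_i\ne W_{i'}|\mathcal E)\lesssim\rho$. The implied constant does not depend on $C_1$, so a large $C_1$ makes this probability at most $\alpha$. ∎

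### C. The structure theorems

**Theorem 2.** *For every $\eta\in(0,1/2]$ there is $L=\exp(\eta^{-O(1)})$ with the following property. Let $W$ be a random vector in $\{\pm1\}^n$, and let $R$ be a subspace of dimension $\ell\ge1$ with $\mathbb E[d_2(W,R)^2]\le n/L$. Then there are a random variable $Y$ and a partition code $V_Y$, determined by $Y$ and having at most $L\ell$ blocks, such that*
$$I(W;Y)\le\eta\ell,\qquad \mathbb E\,d_H(W,V_Y)\le\eta n.$$

*Proof.* Take $\delta=\eta/5$, $\alpha=\delta/2$ and $L=2\Lambda+2$, and let $Y$ be as above. The information bound follows from (6).

Each value of $Y$ defines a pseudometric $d_Y(i,i')=\Pr(W_i\ne W_{i'}|Y)$ on $[n]$. Call $i$ *crowded* if at least $n/(2\Lambda\ell)$ indices are within distance $\delta$ of it. Let $B_i$ be the event that $c_{ii}\ge\delta$ and $i$ is not crowded.

Suppose that this family is active, and apply Lemma 3. For some value of $Y$ in $\mathcal E$, the average of $d_Y(i,i')$ over $i'\in J$ is at most $\delta/2$. At least half of $J$ is then within distance $\delta$ of $i$. So $i$ is crowded, contrary to $\mathcal E\subseteq B_i$. Hence $\sum_{i\in G}\Pr(B_i)<\delta n$.

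Given $Y$, choose a maximal set of crowded indices at pairwise distances greater than $2\delta$, and call them centers. Their $\delta$-balls are disjoint, so there are at most $2\Lambda\ell$ centers. Form one block for each center, assigning every crowded index to a center within distance $2\delta$. Split the other indices into two more blocks according to the more likely value of $W_i$. This defines $V_Y$.

Consider the codeword that copies $W$ from each center to its block, and takes the more likely value on the last two blocks. Given $Y$, it differs from $W$ at a crowded index with probability at most $2\delta$. At any other index with $c_{ii}<\delta$, this probability is at most $c_{ii}/2<\delta$. The remaining indices lie outside $G$ or satisfy $B_i$, and their expected number is at most $3\delta n$. The expected Hamming distance is thus at most $5\delta n=\eta n$. ∎

After seeing $Y$, the user is in much the same position as in the block scheme: the weights are a word of a known partition code with a few entries flipped. For sign vectors inside the subspace, the flips can be removed altogether. The following theorem is proved in Appendix B.

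**Theorem 3.** *For every $\eta\in(0,1/2]$ there is $L=\exp(\eta^{-O(1)})$ with the following property. For every $n$ and every subspace $R\subseteq\mathbb R^n$ of dimension $\ell\ge1$, the set $R\cap\{\pm1\}^n$ is covered by at most $2^{\eta\ell}$ partition codes, each with at most $L\ell$ blocks.*

Exponential dependence on $1/\eta$ is necessary here. Let $R$ be the row space of the $\ell\times2^\ell$ matrix whose columns are all sign vectors. If $\ell<1/\eta$, one code must contain all the rows, and it needs $2^\ell$ blocks.

## IV. A Tight Lower Bound under Group Exposure

We now bound the leakage of every scheme whose exposure and error guarantee match those of the block scheme. By Theorem 2, most weights nearly equal the average of a group of $s$ weights. The exposure constraint makes the projection of this averaging vector short, and this recovers the missing factor of $s$.

**Theorem 4.** *For every integer $s\ge1$ and every $\eta\in(0,1/2]$ there is $\omega=\exp(-(s/\eta)^{O(1)})$ with the following property. Let $0<t\le\omega n$ and $0\le h\le\omega n$ be real numbers. Every scheme with error at most $2\sqrt h$, whose exposure of order $s$ is at most $st/n$, satisfies*
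$$I(W;Q)\ge n-(1+\eta)\Big(t+h\log\frac nh\Big).$$

*Proof.* Fix a query $\mathbf q$, put $R=R_{\mathbf q}$, and give $W$ its conditional distribution given $Q=\mathbf q$. It suffices to show that $H(W)\le(1+\eta)(t+h\log(n/h))$.

Let $\sigma=\eta/(Cs)$ for a large absolute constant $C$. Each smallness condition on $t/n$ and $h/n$ below holds for a suitable $\omega=\exp(-\sigma^{-O(1)})$. Put $\kappa=st/n$ and $\xi=PW-W$. Then
$$P_{ii}\le\kappa,\qquad \ell=\dim R\le st,\qquad \|\xi\|_2^2\le4h.$$
Also $\ell\ge1$, because $4h<n$.

*Forming groups.* Apply Theorem 2 with parameter $\sigma^8$. It gives $Y$ and $V_Y$ with
$$I(W;Y)\le\sigma^8st.\tag{12}$$
Cut each block of $V_Y$ into groups of exactly $s$ indices, with fewer than $s$ indices left over. In total, at most $sL\ell\le s^2Lt\le\sigma^8n$ indices are left over.

Let $\Pi$ be the orthogonal projection that averages within each group and sets the leftover coordinates to zero. Put $\mathbf r_i=P\Pi\mathbf e_i$. The vector $\Pi\mathbf e_i$ has at most $s$ nonzero entries and squared norm at most $1/s$. The exposure constraint therefore gives
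$$\|\mathbf r_i\|_2^2\le t/n.\tag{13}$$

Let $\zeta_i=\langle\mathbf r_i,W\rangle-W_i$, so that $\zeta=\Pi\xi+(\Pi W-W)$. Every word of $V_Y$ is constant on groups, and hence
$$\|\Pi W-W\|_2^2\le4d_H(W,V_Y)+\sigma^8n.$$
It follows that $\mathbb E\|\zeta\|_2^2\le8h+10\sigma^8n\le16\sigma^8n$, and so
$$\sum_i\mathbb E|\zeta_i|\le4\sigma^4n.\tag{14}$$

*Learning the projection.* Let $U'_\tau=\tau PW+\sqrt\tau N$, where $N$ is a standard Gaussian vector in $R$, independent of $(W,Y)$. Define
$$\operatorname{mmse}(\tau)=\sum_i\mathbb E\operatorname{Var}(W_i|Y,U'_\tau).$$
Apply (2) conditionally on $Y$. Since $P$ is a contraction,
$$I(W;U'_1|Y)\le\frac{\log e}2\int_0^1\operatorname{mmse}(\tau)\,d\tau.\tag{15}$$

Put $\gamma=\tau n/t$. By (13), the statistic $(n/t)\langle\mathbf r_i,U'_\tau\rangle$ equals $\gamma(W_i+\zeta_i)$ plus Gaussian noise of variance at most $\gamma$. Add independent noise to make this variance exactly $\gamma$, and estimate $W_i$ by the hyperbolic tangent of the result. The loss $x\mapsto(W_i-\tanh x)^2$ is $4$-Lipschitz, so (14) gives
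$$\operatorname{mmse}(\tau)\le n\phi(\gamma)+16\gamma\sigma^4n.$$
By (4), the range $\tau\le\kappa/\sigma$, which is $\gamma\le s/\sigma$, contributes at most $t+8s^2\sigma^2t$ to (15).

For larger $\tau$, estimate $W_i$ by the sign of $(U'_\tau)_i/\tau$. This quantity is $W_i+\xi_i$ plus Gaussian noise of variance at most $\kappa/\tau$. Its sign is wrong with probability at most $4\mathbb E\xi_i^2+e^{-\tau/(8\kappa)}$. Thus
$$\operatorname{mmse}(\tau)\le64h+4ne^{-\tau/(8\kappa)},$$
and the range $\kappa/\sigma\le\tau\le1$ contributes at most $64h+32st\,e^{-1/(8\sigma)}$. Altogether,
$$I(W;U'_1|Y)\le(1+O(s\sigma))\,t+64h.\tag{16}$$

*Locating the flips.* We have $(U'_1)_i=W_i+\xi_i+N_i$, and $\Pr(|N_i|\ge\sigma)\le p$ with $p=2e^{-\sigma^2/(2\kappa)}$. Call $i$ *erased* if $|(U'_1)_i|\le1-2\sigma$, and *flipped* if $W_i(U'_1)_i<-(1-2\sigma)$.

When $|N_i|<\sigma$, an erasure requires $|\xi_i|\ge\sigma$, and a flip requires $|\xi_i|\ge2-3\sigma$. The expected number of erasures is therefore at most $4h/\sigma^2+np$. The expected number of flips is at most $h'+np$, where
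$$h'=\frac{4h}{(2-3\sigma)^2}=(1+O(\sigma))h.$$
The vector $W$ is determined by $U'_1$, the set of flipped indices, and its values at the erased indices. By the concavity and subadditivity of $H_b$,
$$H(W|U'_1)\le4h/\sigma^2+nH_b(h'/n)+n\big(p+H_b(p)\big).$$
We have $p+H_b(p)\le3\sqrt p\le\sigma\kappa$ once $\kappa\le\sigma^5/160$. We also have $nH_b(h'/n)\le h'\log(en/h)$. Hence
$$H(W|U'_1)\le(1+O(\sigma))\,h\log\frac nh+O(h/\sigma^2)+\sigma st.\tag{17}$$

By the chain rule, $H(W)$ is at most the sum of (12), (16) and (17). If $h>0$, we may assume that $\log(n/h)\ge\sigma^{-3}$, which absorbs the terms $64h$ and $O(h/\sigma^2)$. We obtain
$$H(W)\le(1+O(s\sigma))\Big(t+h\log\frac nh\Big),$$
and a large $C$ completes the proof. ∎

Comparing Theorem 4 with Theorem 1 and (1) answers our question.

**Corollary 1.** *Fix $s$, and let $t,h=o(n)$ be parameters of the block scheme. Among all schemes with error at most $2\sqrt h$ and exposure of order $s$ at most $st/n$,*
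$$\max H(W|Q)=(1+o(1))\Big(t+h\log\frac nh\Big).$$
*The block scheme attains this value, simultaneously for every fixed $s$.*

For example, suppose that an exact scheme uses $\ell=o(n)$ measurements and has the exposure $(1+o(1))\ell/n$ of a random subspace. If this holds for groups of $s$ features, Theorem 4 shows that the scheme hides at most $(1+o(1))\ell/s$ bits. Protecting pairs in this way already costs half of the $\ell$ bits attainable in [13]. Protecting groups of every fixed size leaves only $o(\ell)$ bits.

Corollary 1 determines the leading order of $H(W|Q)$, so it does not resolve the smaller of its two terms when their orders differ. The optimal tradeoff when $t/n$ is a fixed constant also remains open. A first case to settle is whether a subspace of dimension $n/2$ whose projection satisfies $\max_{i,j}|(P-\mathrm{Id}/2)_{ij}|=o(1)$ can contain $2^{\Omega(n)}$ sign vectors.

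## Appendix A: Deferred Derivations

*Derivation of (1).* If $1\le h\le t$, choose $h$ blocks and one negative entry in each. This gives $\binom th(n/t)^h\ge(n/h)^h$ elements of $\Gamma$.

If $h>t$, write $h=h_1+\dots+h_t$ with $1\le h_i\le\lceil h/t\rceil$. Then $h_i\le2h/t$ and $h_i\le(h+t)/t<n/(2t)$. Therefore
$$|\Gamma|\ge\prod_i\binom{n/t}{h_i}\ge\Big(\frac n{2h}\Big)^h.\qquad ∎$$

*The cells in Lemma 3.* The quadratic form has trace at most $\delta^{-3}$. So at most $r=16\delta^{-4}\rho^{-2}$ of its eigenvalues exceed $\rho^2\delta/16$. Let $E$ be the span of the corresponding eigenvectors.

For two points in the ball of radius $\delta^{-1/2}$, the component of their difference in $E^\perp$ has $\|\cdot\|_*$-norm at most $\rho/2$. The projection of the ball on $E$ splits into $(O(1)/(\rho\delta^2))^r$ sets of Euclidean diameter at most $\rho\delta^{3/2}/2$. Each of these has $\|\cdot\|_*$-diameter at most $\rho/2$. Their preimages in the ball are the required cells. Since $\rho\le\delta$, there are $\exp(\rho^{-O(1)})$ of them. ∎

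*Derivation of (11).* Let $p=\Pr(S-S'=2)$. Two independent copies of $S-S'$ differ by at least $2$ whenever exactly one of them equals $2$. Hence
$$\operatorname{Var}(S-S')\ge4p(1-p)\ge4p\Pr(S=-1)\ge p\operatorname{Var}(S).$$
The same bound holds with $p=\Pr(S-S'=-2)$. Adding the two gives (11). ∎

## Appendix B: Proof of Theorem 3

Call a random vector $W\in R\cap\{\pm1\}^n$ *$\eta$-evasive in $R$* if $\Pr(W\in R')\le2^{-\eta d}$ for every $d$ and every subspace $R'\subseteq R$ of codimension $d$. Its support then spans $R$. So the random variables $W_i$ have the same linear dependencies as the coordinate functionals on $R$.

**Lemma 4.** *For every $\eta\in(0,1/2]$ there is $L=\exp(\eta^{-O(1)})$ such that, if $W$ is $\eta$-evasive in $R$, then at most $L\dim R$ of the random variables $W_1,\dots,W_n$ are distinct.*

*Proof.* Take $\delta=(\eta/10)^2$. Since $H_b(x)\le2\sqrt x$, we have $4\delta+H_b(4\delta)<\eta/2$. Let $d$ be the least integer with $2^{-\eta d}<\delta^{C_0}/2$. Put $\alpha=\delta/d$ and $L=2^{d+1}\Lambda$, with $C_0$ and $\Lambda$ as in Lemma 3.

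Suppose that the lemma fails. Choose an inclusion-minimal set of pairwise distinct variables whose size exceeds $L$ times its rank, and discard all other coordinates. Evasiveness is preserved, since taking preimages under a surjective linear map preserves codimension. We may thus assume that all $W_i$ are distinct and that $n>L\ell$, where $\ell=\dim R$.

By minimality, any set of at least $n/2$ of the variables has rank at least $\ell/2$. By Odlyzko's bound, $\ell\ge\log n\ge4$. We use the notation of Section III-B, with $D=0$ and $B_i=\{c_{ii}\ge\delta\}$.

Suppose first that $(B_i)$ is not active. Then $\sum_{i=1}^n\mathbb Ec_{ii}\le4\delta n$, so at least $n/2$ indices have $\mathbb Ec_{ii}\le8\delta$. Among them are $r\ge\ell/2\ge2$ linearly independent variables. Each can be guessed from $Y$ with error probability at most $\mathbb Ec_{ii}/2\le4\delta$. By (6) and Fano's inequality, their joint entropy is at most
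$$2\delta\ell+rH_b(4\delta)<\eta r/2.$$
On the other hand, prescribing their values confines $W$ to a subspace of codimension $r-1$. By evasiveness, their joint entropy is at least $\eta(r-1)\ge\eta r/2$, a contradiction.

So $(B_i)$ is active, and Lemma 3 gives $J$, $i$ and $\mathcal E$ with $|J|>2^{d+1}$. By Odlyzko's bound, the variables indexed by $J$ have rank at least $d+1$. Hence $d$ of the differences $W_i-W_{i'}$, with $i'\in J$, are linearly independent. They vanish simultaneously with probability at least
$$(1-d\alpha)\Pr(\mathcal E)\ge\delta^{C_0}/2>2^{-\eta d}.$$
This again contradicts evasiveness. ∎

To prove Theorem 3, let $\mathcal C$ be a nonempty subset of $R\cap\{\pm1\}^n$. As in standard density-increment arguments, choose a subspace $R'\subseteq R$ that maximizes $2^{-\eta\dim R'}|\mathcal C\cap R'|$. Then $|\mathcal C\cap R'|\ge2^{-\eta\ell}|\mathcal C|$, and a uniform element of $\mathcal C\cap R'$ is $\eta$-evasive in $R'$. By Lemma 4, the set $\mathcal C\cap R'$ lies in a partition code with at most $L\ell$ blocks.

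Start with $\mathcal C=R\cap\{\pm1\}^n$, which has at most $2^\ell$ elements, and repeatedly remove the part just covered. The process ends after at most $\lceil\ell2^{\eta\ell}\rceil$ steps. For $\ell\ge C\eta^{-2}$, with a large absolute constant $C$, this number is at most $2^{2\eta\ell}$.

For smaller $\ell$, Odlyzko's bound shows that $R\cap\{\pm1\}^n$ has at most $2^\ell=\exp(O(\eta^{-2}))$ distinct coordinate functions. A single code then suffices after enlarging $L$. Replacing $\eta$ by $\eta/2$ completes the proof. ∎
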